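\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Sd}{\mathbb S^{n^d}}
\newcommand{\Mat}{\boldsymbol{Mat}}
\newcommand{\Sym}{\boldsymbol{Sym}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of Global Convergence of the Nonconvex ADMM for
Maximizing a Homogeneous Polynomial over the Unit Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
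Maximizing a real homogeneous polynomial over the unit sphere amounts to
computing the leading eigenvalue of a symmetric tensor. Yang and Li applied the
alternating direction method of multipliers (ADMM) to a rank-1 matrix
formulation of this problem. They proved convergence to a global maximizer, from
any starting point, when the penalty parameter is smaller than the spectral gap
of a Lagrange multiplier.

This note gives a short, self-contained proof of their theorem. The primal and
dual errors are merged into one tensor, whose norm decreases by Pythagoras'
theorem and one inequality for the spectral gap. The same inequality shows that
the limit is globally optimal, and an exchange of two indices gives the
underlying equivalence between rank-1 tensors and matrices. The argument treats
even and odd degrees together. It also yields the local convergence theorem for
an arbitrary penalty parameter, on a larger neighborhood.
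\end{abstract}

\section{Introduction}

The maximization of a form of degree $d$ over the unit sphere is a basic problem
of polynomial optimization. The coefficients of the form make up a symmetric
tensor of order $d$, and the maximum is the largest eigenvalue of this tensor in
the sense of Qi \cite{qi} and Lim \cite{lim}. Computing it is NP-hard already
for $d=3$ \cite{hl}.

Power-type methods such as \cite{km} find an eigenvalue that need not be the
largest. The semidefinite relaxations of Jiang, Ma and Zhang \cite{jmz} and of
Nie and Wang \cite{nw} give the largest one when they are tight, at a higher
cost. Yang and Li \cite{yl} keep the rank-1 constraint and apply ADMM to the
nonconvex program, so that a step needs only one leading eigenvector or singular
pair of a matrix. Their main theorem \cite[Theorem 3.3]{yl} gives convergence to
a global maximizer under a spectral gap hypothesis on a multiplier. As they
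explain, the general theory of nonconvex ADMM \cite{lp,wyz} does not cover this
program. For related rank-constrained problems, Grussler and Giselsson
\cite{gg} had obtained local convergence from a gap in a dual solution, by
showing that the nonconvex and the convexified iterations agree near a fixed
point.

\paragraph{Motivation}
The proof in \cite{yl}, which is the only one we know, has four parts. The
rank-1 equivalence is proved by a dyadic induction on the order, with singular
value decompositions at each level. The penalty term is removed from the
optimality condition by following eigenvectors through a rank-1 shift. A growth
inequality is derived in eigenvector coordinates. Finally, two variational
inequalities, two orthogonality relations and two norm expansions are combined
into a descent estimate. The last three parts are written for even $d$, and the
odd case is asserted by analogy.

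\paragraph{Contribution of this work}
We prove the same theorem for every $d\ge2$, using only the spectral theorem and
the singular value decomposition. The dyadic induction is replaced by an
explicit formula for the rank-1 factor. The analysis of the shifted matrix is
replaced by the single line \eqref{eq:identify}. The descent estimate is read
off from the identity
\[
\E^{k+1}=Q(\E^k-\D^k)+P\D^k,
\]
where $\E^k$ is the combined primal and dual error, $\D^k$ is the error of the
new rank-1 iterate, and $P,Q$ are complementary orthogonal projections.

Several ideas come from earlier work. Merging the two variables is the classical
passage from ADMM to Douglas--Rachford splitting \cite{lm,gabay,eb}, and the
quantity that decreases is, up to a constant factor, the one used in \cite{yl}.
For even $d$, Lemma \ref{lem:gap} is \cite[Lemma 3.1]{yl}, known in statistics
as a curvature lemma \cite{vl}; we reprove it by deflation. The rank-1
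equivalence is in \cite{jmz} for even orders and in \cite{yfhs,yl} for all
orders, and it is also known for symmetric quantum states \cite{isty}. Both
\cite{jmz} and \cite{isty} exchange an index between the two factors, as we do.

Sect.~\ref{sec:prob} formulates the matrix program. Sect.~\ref{sec:alg} states
the algorithm and proves its convergence, and Sect.~\ref{sec:conc} concludes.

\subsection{Notations and Tensor Operations}

We mostly keep the notation of \cite{yl}. Fix $n,d\ge2$. The space
$\mathbb R^{n^d}$ of tensors of order $d$ and dimension $n$ carries the
entrywise inner product and its norm $\|\cdot\|$. The $d$-fold outer product of
$\mathbf x\in\mathbb R^n$ with itself is $\mathbf x^{\circ d}$.

\paragraph{Symmetric tensors and symmetrization}
The tensors invariant under all permutations of the $d$ indices form the
subspace $\Sd$. Averaging over these permutations is the orthogonal projection
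$\Sym$ onto $\Sd$. We abbreviate
\[
P:=\Sym,\qquad Q:=\mathrm{Id}-P.
\]

\paragraph{Matricization}
$\Mat(\B)$ is the matrix with rows labelled by the first $\lfloor d/2\rfloor$
indices of $\B$ and columns labelled by the others. Let $\mathbb H$ be the space
of tensors with symmetric matricization if $d$ is even, and all of
$\mathbb R^{n^d}$ if $d$ is odd. In both cases $\Sd\subset\mathbb H$. For
$\B\in\mathbb H$, let $\sigma_1(\B)\ge\sigma_2(\B)\ge\cdots$ be the eigenvalues
($d$ even) or the singular values ($d$ odd) of $\Mat(\B)$, and put
\[
\gap(\B):=\sigma_1(\B)-\sigma_2(\B).
\]

\section{Problem Formulation}\label{sec:prob}

Given $\A\in\Sd$, the problem is
\begin{equation}\label{prob:poly}
\max~\langle\A,\mathbf x^{\circ d}\rangle\quad{\rm s.t.}\quad
\mathbf x\in\mathbb R^n,\ \|\mathbf x\|=1.
\end{equation}
Let $C\subset\mathbb H$ consist of the tensors $\X$ with
$\Mat(\X)=\mathbf u\mathbf v^\top$ for unit vectors $\mathbf u,\mathbf v$, where
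$\mathbf u=\mathbf v$ is required if $d$ is even. The matrix program of
\cite{yl} is
\begin{equation}\label{prob:mat}
\max~\langle\A,\X\rangle\quad{\rm s.t.}\quad\X\in C\cap\Sd.
\end{equation}
The next theorem shows that the two problems are equivalent.

\begin{theorem}\label{th:rank}
If $\X\in\Sd$ and $\Mat(\X)$ has rank one, then $\X$ is a multiple of
$\mathbf y^{\circ d}$ for some $\mathbf y\in\mathbb R^n$. Consequently,
$C\cap\Sd=\{\mathbf x^{\circ d}\mid\|\mathbf x\|=1\}$.
\end{theorem}

\begin{proof}
Write the entries of $\Mat(\X)$ as $u_{iI}v_{jJ}$, where $i,j$ are single
indices and $I,J$ are possibly empty strings of indices. Fix $j,J$ with
$v_{jJ}\ne0$ and put $y_i:=v_{iJ}/v_{jJ}$. Exchanging $i$ and $j$ in $\X$ gives
$u_{iI}v_{jJ}=u_{jI}v_{iJ}$, that is, $u_{iI}=y_iu_{jI}$. Hence
\[
\X_{i_1i_2\cdots i_d}=y_{i_1}\X_{ji_2\cdots i_d}\qquad
\text{for all }i_1,\ldots,i_d.
\]
By symmetry this rule applies in every position, so
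$\X=\X_{j\cdots j}\,\mathbf y^{\circ d}$.

In particular, any $\X\in C\cap\Sd$ equals $\pm\mathbf x^{\circ d}$ with
$\|\mathbf x\|=1$. For even $d$ the sign is $+$ because $\Mat(\X)$ has trace
one, and for odd $d$ it can be absorbed into $\mathbf x$. The reverse inclusion
is immediate.
\end{proof}

\section{Optimality Conditions, Nonconvex ADMM, and Convergence}\label{sec:alg}

\subsection{Global optimality conditions and ADMM}

Following \cite{yl}, split the constraint of \eqref{prob:mat} into $\X\in C$,
$\Y\in\Sd$ and $\X=\Y$. For $\tau>0$, the augmented Lagrangian is
\[
L_\tau(\X,\Y,\Lambda)=-\langle\A,\Y\rangle-\langle\Lambda,\X-\Y\rangle
+\frac\tau2\|\X-\Y\|^2.
\]
The associated optimality (KKT) system asks that $\X^*=\Y^*$ minimize $L_\tau$
in each of the two blocks. Since $\|\X\|=1$ on $C$, it reads
\begin{equation}\label{eq:kkt}
\X^*=\Y^*\in C\cap\Sd,\qquad P\Lambda^*=\A,\qquad
\X^*\in\argmax_{\X\in C}\,\langle\Lambda^*+\tau\X^*,\X\rangle.
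\end{equation}
As in \cite{yl}, multipliers are taken in $\mathbb H$. The algorithm starts from
any $\Y^0\in\Sd$ and $\Lambda^0\in\mathbb H$ and iterates as follows, with ties
broken arbitrarily:
\begin{equation}\label{alg}
\boxed{\;
\begin{aligned}
\X^{k+1}&\in\argmax_{\X\in C}\,\langle\Lambda^k+\tau\Y^k,\X\rangle,\\
\Y^{k+1}&=\tau^{-1}P(\A-\Lambda^k+\tau\X^{k+1}),\\
\Lambda^{k+1}&=\Lambda^k-\tau(\X^{k+1}-\Y^{k+1}).
\end{aligned}\;}
\end{equation}
Applying $P$ to the third line and inserting the second gives
$P\Lambda^{k+1}=\A$. Therefore, as also noted in \cite{yl},
\begin{equation}\label{eq:reduced}
P\Lambda^k=\A,\qquad \Y^{k+1}=P\X^{k+1},\qquad
\Lambda^{k+1}=\Lambda^k-\tau Q\X^{k+1}\qquad(k\ge1).
\end{equation}

\subsection{Convergence}

\begin{theorem}[Global convergence]\label{th:main}
Let $\{\X^*,\Y^*,\Lambda^*\}$ satisfy \eqref{eq:kkt}, and suppose that
\[
0<\tau<\beta:=\gap(\Lambda^*).
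\]
Then every sequence generated by \eqref{alg} satisfies $\X^k\to\X^*$ and
$\Y^k\to\Y^*$. Moreover, $\X^*$ is a global maximizer of \eqref{prob:mat}, and
$\X^*=\mathbf x^{\circ d}$ for a global maximizer $\mathbf x$ of
\eqref{prob:poly}.
\end{theorem}

We make two comments before the proof.

1. For even $d$ this is \cite[Theorem 3.3]{yl}, with the same range of $\tau$.
There $\beta$ is written as the distance between the two smallest eigenvalues of
$-\Mat(\Lambda^*)$, and the hypothesis of a simple leading eigenvalue means
$\beta>0$.

2. The range of $\tau$ cannot be enlarged. Take
$\A=\Lambda^*=\X^*=\mathbf e_1^{\circ d}$, so that $\beta=1$. For every
$\tau\ge1$, the constant sequence $\X^k=\Y^k=\mathbf e_2^{\circ d}$,
$\Lambda^k=\A$ obeys \eqref{alg} and is not optimal.

\medskip
Because $C$ lies on the unit sphere, we have
\begin{equation}\label{eq:sphere}
\langle\W,\W-\X\rangle=\tfrac12\|\W-\X\|^2\qquad(\W,\X\in C).
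\end{equation}
The spectral gap enters through the following lemma.

\begin{lemma}\label{lem:gap}
Let $\B\in\mathbb H$, and let $\W$ maximize $\langle\B,\cdot\rangle$ over $C$.
Then
\[
\langle\B,\W-\X\rangle\ge\tfrac12\gap(\B)\,\|\W-\X\|^2\qquad
\text{for all }\X\in C.
\]
\end{lemma}

\begin{proof}
The maximizers over $C$ are exactly the tensors given by a leading unit
eigenvector ($d$ even) or a leading singular pair ($d$ odd) of $\Mat(\B)$.
Subtracting $\gap(\B)\W$ from $\B$ lowers $\sigma_1$ to $\sigma_2$ and leaves
the rest of the eigenvalue or singular value decomposition unchanged. So $\W$ is
still a maximizer, that is, $\langle\B-\gap(\B)\W,\W-\X\rangle\ge0$. Now apply
\eqref{eq:sphere}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Optimality.} Let $\W$ maximize $\langle\Lambda^*,\cdot\rangle$ over $C$.
Lemma \ref{lem:gap}, the last condition in \eqref{eq:kkt}, and
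\eqref{eq:sphere} give in turn
\begin{equation}\label{eq:identify}
\frac\beta2\|\W-\X^*\|^2\le\langle\Lambda^*,\W-\X^*\rangle
\le\tau\langle\X^*,\X^*-\W\rangle=\frac\tau2\|\W-\X^*\|^2.
\end{equation}
Since $\tau<\beta$, we get $\X^*=\W$. On $\Sd$ the functions
$\langle\Lambda^*,\cdot\rangle$ and $\langle\A,\cdot\rangle$ agree, because
$P\Lambda^*=\A$. Thus $\X^*$ solves \eqref{prob:mat}, and Theorem \ref{th:rank}
gives the assertion about \eqref{prob:poly}.

\emph{Convergence.} Put
\[
\E^k:=\tau^{-1}(\Lambda^k-\Lambda^*)+(\Y^k-\X^*),\qquad
\D^k:=\X^{k+1}-\X^*.
\]
Let $k\ge1$. The first summand of $\E^k$ is annihilated by $P$ and the second by
$Q$, so the first equals $Q\E^k$. Since $Q\X^*=0$, \eqref{eq:reduced} becomes
\begin{equation}\label{eq:rec}
\E^{k+1}=Q(\E^k-\D^k)+P\D^k.
\end{equation}
By Pythagoras' theorem, and because $P$ and $Q$ do not increase norms,
\begin{equation}\label{eq:pyth}
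\|\E^{k+1}\|^2\le\|\E^k-\D^k\|^2+\|\D^k\|^2
=\|\E^k\|^2-2\langle\E^k-\D^k,\D^k\rangle.
\end{equation}
The last inner product consists of three terms:
\begin{equation}\label{eq:angle}
\begin{aligned}
\tau\langle\E^k-\D^k,\D^k\rangle
&=\langle\Lambda^k+\tau\Y^k,\D^k\rangle+\langle\Lambda^*,-\D^k\rangle
-\tau\langle\X^{k+1},\D^k\rangle\\
&\ge0+\frac\beta2\|\D^k\|^2-\frac\tau2\|\D^k\|^2.
\end{aligned}
\end{equation}
Here we used, in this order, the choice of $\X^{k+1}$, Lemma \ref{lem:gap} with
$\W=\X^*$, and \eqref{eq:sphere}. Hence
\[
\|\E^{k+1}\|^2\le\|\E^k\|^2-\frac{\beta-\tau}{\tau}\|\D^k\|^2,
\]
and so $\sum_{k\ge1}\|\D^k\|^2\le\frac{\tau}{\beta-\tau}\|\E^1\|^2$. It follows
that $\X^{k+1}\to\X^*$ and $\Y^{k+1}=P\X^{k+1}\to\X^*=\Y^*$.
\end{proof}

\paragraph{Convergence with an arbitrary $\tau>0$}
The first term of \eqref{eq:angle} was only bounded by zero. Applying Lemma
\ref{lem:gap} to it as well removes the restriction on $\tau$ near a solution.
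For this we use Weyl's inequality for eigenvalues and singular values \cite{hj},
in the form $|\sigma_i(\B)-\sigma_i(\B')|\le\|\B-\B'\|$ for
$\B,\B'\in\mathbb H$.

\begin{theorem}[Local convergence for every $\tau>0$]\label{th:local}
Let $\Lambda^*\in\mathbb H$ satisfy $P\Lambda^*=\A$ and
$\beta:=\gap(\Lambda^*)>0$, and suppose that the maximizer $\X^*$ of
$\langle\Lambda^*,\cdot\rangle$ over $C$ lies in $\Sd$. If $\tau>0$ and
\[
\rho:=\|\Lambda^0-\Lambda^*+\tau(\Y^0-\X^*)\|+\|P\Lambda^0-\A\|<\beta,
\]
then the iterates $\X^k$ and $\Y^k$ of \eqref{alg} converge to $\X^*$, which is
a global maximizer of \eqref{prob:mat}.
\end{theorem}

\begin{proof}
Optimality follows from $P\Lambda^*=\A$ as before, and we keep the notation
$\E^k,\D^k$. Adding $\tau\X^*$ to $\Lambda^*$ raises $\sigma_1$ by $\tau$ and
fixes the other $\sigma_i$. Since
$\Lambda^k+\tau\Y^k=\Lambda^*+\tau\X^*+\tau\E^k$, Weyl's inequality gives
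\[
\gap(\Lambda^k+\tau\Y^k)\ge\beta+\tau-2\tau\|\E^k\|.
\]
By Lemma \ref{lem:gap}, the estimate \eqref{eq:angle}, which is also valid for
$k=0$, improves to
\begin{equation}\label{eq:angle2}
\tau\langle\E^k-\D^k,\D^k\rangle\ge(\beta-\tau\|\E^k\|)\,\|\D^k\|^2
\qquad(k\ge0).
\end{equation}
For the first step, \eqref{alg} gives
\[
\E^1=\bigl[Q(\E^0-\D^0)+P\D^0\bigr]+\tau^{-1}(\A-P\Lambda^0).
\]
As $\tau\|\E^0\|<\beta$, the bracket has norm at most $\|\E^0\|$, by
\eqref{eq:angle2} and the computation in \eqref{eq:pyth}. Thus
$\tau\|\E^1\|\le\rho$. By induction, \eqref{eq:pyth} and \eqref{eq:angle2} yield
\[
\tau\|\E^k\|\le\rho,\qquad
\|\E^{k+1}\|^2\le\|\E^k\|^2-\frac{2(\beta-\rho)}{\tau}\|\D^k\|^2\qquad(k\ge1).
\]
Summation gives $\X^{k+1}\to\X^*$, and then $\Y^{k+1}=P\X^{k+1}\to\X^*$.
\end{proof}

\begin{remark}
Theorem \ref{th:local} contains \cite[Theorem 3.4]{yl}. That result starts in a
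ball $\|\Lambda-\Lambda^*\|^2+\tau^2\|\Y-\X^*\|^2\le r^2$ on which
$\Mat(\Lambda-\Lambda^*+\tau(\Y-\X^*))$ has spectral norm at most $\beta/4$.
The point with $\Lambda-\Lambda^*=\tau(\Y-\X^*)=r\X^*/\sqrt2$ shows that
$\sqrt2\,r\le\beta/4$. Hence $\rho\le3r<\beta$ throughout the ball. A radius of
attraction equal to a scaled dual gap also appears in \cite{gg}.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

The convergence theorem of Yang and Li follows, for all orders at once, from the
recursion \eqref{eq:rec} and the estimate \eqref{eq:angle}. These explain the
threshold $\tau<\beta$: the spectral gap contributes $\beta/2$ to
\eqref{eq:angle}, and the curvature of the sphere takes away $\tau/2$.

The convergence argument for Theorem \ref{th:main} uses only that $C$ is a
compact subset of the unit sphere, that $P$ is an orthogonal projection, and
that $\Lambda^*$ satisfies the inequality of Lemma \ref{lem:gap} with a constant
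$\beta>\tau$ in place of the gap. It therefore applies to any set and subspace
with these properties. We have not addressed the question, raised in \cite{yl},
of which tensors admit such a multiplier.

\end{document}
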